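# Lipschitz upper semicontinuity in linear optimization under a random objective

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a given objective, the optimal solutions of a linear program can be arbitrarily less stable than its feasible solutions. We determine how large this loss can be when the constraints are arbitrary and the objective has a uniformly random direction. Let the constraint matrix be $m\times n$, of rank $n$, with Hoffman constant $H$, and let $n\ge2$ be fixed. The largest possible probability that the Lipschitz upper semicontinuity modulus of the argmin mapping is at least $\tau H$ has exact order $\min\{1,m^{\lfloor n/2\rfloor}/\tau\}$. The same holds for the Hoffman modulus under right-hand side perturbations, while for the global Hoffman constant of the argmin mapping the exponent is $n-1$. Expectations can separate all three quantities. For unit rows and $H$ below a suitable constant depending on $n$, their worst-case expected values have orders $m^{\lfloor n/2\rfloor}$, $m^{(n+1)/2}$ (for odd $n$) and $m^{n-1}$, the first two up to a factor $\log m$. For even $n\ge4$ the second exponent is only located between $n/2$ and $n/2+1$.

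**Keywords:** Lipschitz upper semicontinuity; Hoffman constants; argmin mapping; linear programming; random objective

**Mathematics Subject Classifications:** 90C31; 49J53; 90C05; 52B05; 60D05

## 1. Introduction and motivation

This paper compares the stability of the optimal solutions with that of the feasible solutions in the problem

$$\text{minimize } c'x\quad\text{subject to } a_t'x\le b_t,\quad t\in T:=\{1,\dots,m\}. \tag{1}$$

The matrix $A$ with rows $a_t'$ is fixed and has rank $n\ge2$. We write $\mathcal F(b)$ and $\mathcal F^{op}(c,b)$ for the feasible and optimal sets, put $\mathcal F^{op}_c:=\mathcal F^{op}(c,\cdot)$, and fix $\bar b\in\operatorname{dom}\mathcal F$. Variables and objectives are measured in the Euclidean norm, and right-hand sides (RHS) in the maximum norm.

Camacho, Cánovas and Parra [1,2] showed that the Lipschitz upper semicontinuity moduli $\operatorname{Lipusc}\mathcal F(\bar b)$ and $\operatorname{Lipusc}\mathcal F^{op}(c,\bar b)$ are both maxima of calmness moduli over extreme points, and they display the two formulae side by side in [1, Remark 1.1]. They also observed that, since $\mathcal F^{op}_c$ has only a local directional convexity property, its Hoffman modulus may be strictly larger than its Lipschitz upper semicontinuity modulus [1, Example 5.1]. Together with the global constant computed in [3], this gives three measures for the argmin mapping (see Section 2 for the definitions):

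$$\kappa_1(c):=\operatorname{Lipusc}\mathcal F^{op}(c,\bar b)\ \le\ \kappa_2(c):=\operatorname{Hof}\mathcal F^{op}_c(\bar b)\ \le\ \kappa_3(c):=\operatorname{Hof}\mathcal F^{op}_c .$$

We set all three equal to $0$ when (1) has no optimal solution at $(c,\bar b)$. The stability of the feasible set is governed by the classical constant $H:=\operatorname{Hof}\mathcal F$ of Hoffman [4].

We ask how the values of these constants compare: *by how much can $\kappa_1,\kappa_2,\kappa_3$ exceed $H$, and for how many objectives?* The following example shows that no bound holds for all objectives.

**Example 1.1.** For $M\in\mathbb N$ and $\varepsilon\in\,]0,1]$ consider in $\mathbb R^2$ the constraints

$$\frac{\varepsilon j}{M}\,x_1-x_2\le j^2,\qquad j=0,\dots,M .$$

Here $H\le1$, by (4) below. Let $E_j:=\{-\alpha a_j-\beta a_{j+1}:0<\alpha,\beta<1\}$ for $0\le j<M$. For $c\in E_j$ the solution is the vertex at which exactly the constraints $j$ and $j+1$ are active. Raising $\bar b_{j+1}$ by a small $\delta$ changes its first coordinate by $M\delta/\varepsilon$. Thus $\kappa_1\ge M/\varepsilon$ on $\bigcup_jE_j$, a set of area $\varepsilon$.

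In this example the modulus becomes large only as the set of bad objectives becomes small. We show that such a trade-off holds for every linear program, and we find its exact order. From now on $c$ is uniformly distributed in the unit ball $\mathbb B$. As the $\kappa_i$ depend only on the direction of $c$, a standard Gaussian $c$ gives the same results. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants depending only on $n$.

**Remark 1.1.** Theorems 4.1 and 4.2 give the following worst-case orders, for $m\ge4n$ and $\tau\ge1$. The last column refers to unit rows and $H\lesssim1$.

| | $\mathbb P(\kappa_i\ge\tau H)$ | $\mathbb E\,\kappa_i$ |
|---|---|---|
| $\kappa_1$ | $\min\{1,m^{\lfloor n/2\rfloor}/\tau\}$ | $m^{\lfloor n/2\rfloor}$, up to $\log m$ |
| $\kappa_2$ | $\min\{1,m^{\lfloor n/2\rfloor}/\tau\}$ | $m^{(n+1)/2}$ for odd $n$, up to $\log m$ |
| $\kappa_3$ | $\min\{1,m^{n-1}/\tau\}$ | $m^{n-1}$ |

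So the passage from $\kappa_1$ to $\kappa_2$ costs nothing in the worst-case tail, but in odd dimension it costs a factor of about $m$ in the worst-case mean. The expectations are bounded although tails of order $1/\tau$ are not integrable.

The formulae in [1–3], and later developments of their approach [5,6], are deterministic and refer to given data. The closest deterministic comparison concerns the condition measure $\chi(A)$, the largest norm of the inverse of a basis matrix. It can be arbitrarily larger than the Hoffman constant; see [7] and the references there. Probabilistic estimates for such measures, as in [8], take the matrix at random, whereas here it is arbitrary. To our knowledge, the orders in Remark 1.1 have not been determined before.

Some of our tools have a history. The distance from the objective to the boundary of its normal cone is central in the shadow bound of Spielman and Teng [9], and it is the LP sharpness studied in [10]. Random objectives over a fixed polytope are used in [11–13] to analyse exact regularization, stability radii and shadow sizes. Our estimate of that distance (Lemma 3.2) is of this familiar kind. The lifting in Section 4 is modelled on the deformed products of Klee and Minty [14] and of Amenta and Ziegler [15]. The additional requirement here is that it keep $H$ bounded and preserve the volume of the bad objectives.

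The paper is organized as follows. Section 2 collects definitions and known facts. Section 3 proves the upper estimates. Section 4 constructs the extremal systems and states the main theorems. Section 5 discusses the role of the assumptions and what remains open.

## 2. Preliminaries

For a multifunction $\mathcal M$ between normed spaces and $\bar y\in\operatorname{dom}\mathcal M$, consider the inequality

$$d(x,\mathcal M(\bar y))\le\kappa\|y-\bar y\|\quad\text{for all }x\in\mathcal M(y).$$

The infimum of the constants $\kappa\ge0$ for which it holds for all $y$ near $\bar y$ is $\operatorname{Lipusc}\mathcal M(\bar y)$. Requiring it for all $y$ gives the Hoffman modulus $\operatorname{Hof}\mathcal M(\bar y)$, and the supremum of the latter over $\bar y\in\operatorname{dom}\mathcal M$ is the Hoffman constant $\operatorname{Hof}\mathcal M$. By [1, Corollary 4.1], perturbations of $c$ do not affect $\kappa_1$; that is, $\kappa_1(c)=\operatorname{Lipusc}\mathcal F^{op}_c(\bar b)$ whenever $(c,\bar b)\in\operatorname{dom}\mathcal F^{op}$.

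We denote by $\mathcal E(b)$ the vertex set of $\mathcal F(b)$, by $T_b(x)$ the set of active indices at $x$, and we abbreviate $T(x):=T_{\bar b}(x)$. We call $\bar b$ *nondegenerate* if $|T(x)|=n$ for every $x\in\mathcal E(\bar b)$. McMullen's upper bound theorem [16], applied after truncating by one halfspace if necessary, gives

$$|\mathcal E(b)|\lesssim m^{\lfloor n/2\rfloor}\quad\text{for all }b\in\operatorname{dom}\mathcal F. \tag{2}$$

### 2.1. The Hoffman constant of the feasible set mapping

The following formula is due to Burke and Tseng [17]; see [2, Theorem 1]:

$$H=\max\{\|\lambda\|_1:\ \lambda\ge0,\ \|A'\lambda\|=1,\ \{a_t:\lambda_t>0\}\text{ linearly independent}\}. \tag{3}$$

Hence deleting rows cannot increase $H$, repeating rows does not change it, and $H\ge1$ for unit rows. Moreover,

$$a_t'h\ge1\text{ for all }t\in T\quad\Longrightarrow\quad H\le\|h\|, \tag{4}$$

because then $\|\lambda\|_1\le h'A'\lambda$ for $\lambda\ge0$.

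### 2.2. Generic objectives

Let $\mathcal C:=-\operatorname{cone}\{a_t:t\in T\}$, the set of objectives for which (1) is solvable whenever it is feasible. Let $\mathcal R$ be the set of unit vectors orthogonal to $n-1$ linearly independent rows, so that $|\mathcal R|\le2m^{n-1}$. We call $c$ *generic* if $c'r\ne0$ for all $r\in\mathcal R$. Almost every $c$ is generic.

A *basis* is a set $D\subset T$ for which the submatrix $A_D$ is square and invertible. Let $\mathcal B(c)$ be the family of bases with $-c\in\operatorname{cone}\{a_t:t\in D\}$. For $D\in\mathcal B(c)$ the multipliers $\lambda=-(A_D')^{-1}c$ satisfy $\|\lambda\|_1\le H\|c\|$ by (3).

Let $c\in\mathcal C$ be generic. Then these multipliers are positive. By the KKT conditions, $\mathcal F^{op}(c,b)$ is a single point $x_c(b)$ for each $b\in\operatorname{dom}\mathcal F$, and $x_c(b)=A_D^{-1}b_D$ for any $D\in\mathcal B(c)$ for which this point is feasible. Thus $x_c$ is continuous and piecewise linear on a convex set. Each $D\in\mathcal B(c)$ is used on an open set of parameters, namely when the $b_t$ with $t\notin D$ are large. Consequently

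$$\kappa_3(c)=\max_{D\in\mathcal B(c)}\|A_D^{-1}\|, \tag{5}$$

where the operator norm is taken from the maximum norm to the Euclidean norm. This is the generic case of the constant computed in [3]. Likewise, $\kappa_1(c)=\|A_D^{-1}\|$ if $D=T(x_c(\bar b))$ has exactly $n$ elements.

The family $\mathcal B(c)$, and hence each $\kappa_i$, is constant on every open cell of the arrangement of hyperplanes $r^\perp$, $r\in\mathcal R$. There are at most $m^{n^2}$ cells. Finally, for orthonormal vectors $r,\nu$ and $s,s'>0$,

$$\mathbb P(|c'r|\le s)\lesssim s,\qquad\mathbb P(|c'r|\le s,\ |c'\nu|\le s')\lesssim ss'. \tag{6}$$

## 3. Upper estimates via the edges of the feasible set

For $\bar x\in\mathcal E(\bar b)$, let $R(\bar x)\subset\mathcal R$ be the set of unit generators of the extreme rays of the pointed cone

$$K(\bar x):=\{v:a_t'v\le0,\ t\in T(\bar x)\}.$$

These are the directions of the edges leaving $\bar x$. For generic $c\in\mathcal C$ and $\bar x=x_c(\bar b)$ put

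$$\rho(c):=\min_{r\in R(\bar x)}c'r>0,$$

with $\min\emptyset=+\infty$.

### 3.1. Tails

**Lemma 3.1.** *Let $c\in\mathcal C\cap\mathbb B$ be generic, $\bar x=x_c(\bar b)$ and $b\in\operatorname{dom}\mathcal F\setminus\{\bar b\}$. Put $u:=(x_c(b)-\bar x)/\|b-\bar b\|_\infty$. Then*

$$a_t'u\le1\ \text{ for }t\in T(\bar x),\qquad a_t'u\ge-1\ \text{ for }t\in T_b(x_c(b)), \tag{7}$$

*and*

$$u=z+\sum_{r\in R(\bar x)}\alpha_rr,\quad\text{with }\|z\|\le H,\quad\alpha_r\ge0,\quad\sum_r\alpha_r\,c'r\le2H. \tag{8}$$

*In particular, $\kappa_2(c)\le H+2H/\rho(c)$.*

**Proof.** For $t\in T(\bar x)$ we have $a_t'(x_c(b)-\bar x)\le b_t-\bar b_t$. For $t\in T_b(x_c(b))$ the reverse inequality holds. This gives (7).

Take $D\in\mathcal B(c)$ contained in $T_b(x_c(b))$, with multipliers $\lambda$. Then $c'u=-\sum_{t\in D}\lambda_ta_t'u\le\|\lambda\|_1\le H$. Hoffman's bound for the subsystem indexed by $T(\bar x)$, together with (7), gives $u=z+v$ with $v\in K(\bar x)$ and $\|z\|\le H$. Hence $c'v\le2H$, and (8) follows by writing $v$ in terms of the extreme rays. Finally, $\|u\|\le H+\sum_r\alpha_r\le H+2H/\rho(c)$. ■

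**Lemma 3.2.** *For each $\bar x\in\mathcal E(\bar b)$ there are numbers $\varphi(\bar x,r)\ge0$, $r\in R(\bar x)$, with sum at most $n$, such that*

$$\mathbb P\big(c\in\mathcal C,\ x_c(\bar b)=\bar x,\ \rho(c)=c'r\le s\big)\le s\,\varphi(\bar x,r)\quad\text{for all }s>0.$$

**Proof.** Consider the convex body $\Omega:=\{c\in\mathbb B:c'r\ge0\text{ for all }r\in R(\bar x)\}$, and let $\varphi(\bar x,r):=\operatorname{vol}_{n-1}(\Omega\cap r^\perp)/\operatorname{vol}_n\mathbb B$. The sets $\Omega\cap r^\perp$ lie in the boundary of $\Omega$ and in distinct hyperplanes. The surface area of $\Omega$ is at most that of $\mathbb B$, which is $n\operatorname{vol}_n\mathbb B$. This bounds the sum.

If $c$ belongs to the event in question, then $(c-\rho(c)r)'\tilde r\ge c'\tilde r-\rho(c)\ge0$ for all $\tilde r\in R(\bar x)$. Thus $c-\rho(c)r\in\Omega\cap r^\perp$, and the event is contained in a cylinder of height $s$ over $\Omega\cap r^\perp$. ■

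**Proposition 3.1.** *For every $\tau>1$,*

$$\mathbb P(\kappa_2\ge\tau H)\le\frac{2n\,|\mathcal E(\bar b)|}{\tau-1},\qquad\mathbb P(\kappa_3\ge\tau H)\lesssim\frac{m^{n-1}}{\tau}.$$

**Proof.** By Lemma 3.1, $\kappa_2(c)\ge\tau H$ implies $\rho(c)\le2/(\tau-1)$. Summing the estimate of Lemma 3.2 over $r$ and $\bar x$ gives the first bound.

For the second, let $g_t$ be the columns of $A_D^{-1}$, where $D\in\mathcal B(c)$. Then $g_t/\|g_t\|\in\mathcal R$ and $|c'g_t|=\lambda_t$. Therefore

$$\|A_D^{-1}\|\le\sum_{t\in D}\|g_t\|\le\frac{H}{\min_{r\in\mathcal R}|c'r|}.$$

Now apply (5) and (6). ■

### 3.2. Expectations

Integrating these tails gives no finite bound, so different arguments are needed. When the modulus is the norm of a basis inverse, one can integrate along lines.

**Proposition 3.2.** *We have $\mathbb E\kappa_3\lesssim Hm^{n-1}$. If $\bar b$ is nondegenerate, then $\mathbb E\kappa_1\lesssim|\mathcal E(\bar b)|\operatorname{Lipusc}\mathcal F(\bar b)$.*

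**Proof.** Let $e_1,\dots,e_n$ be the coordinate vectors. Then $\|A_D^{-1}\|\le\sum_i\|e_i'A_D^{-1}\|_1$. Suppose that $[c^0,c^1]\subset\mathbb B$ is a segment parallel to $e_i$ on which $D\in\mathcal B(c)$, and let $\lambda^0,\lambda^1$ be the multipliers at its endpoints. Then

$$\|c^1-c^0\|\,\|e_i'A_D^{-1}\|_1=\|\lambda^1-\lambda^0\|_1\le2H. \tag{9}$$

Choose a maximizing basis $D(c)$ in (5), constant on each cell of the arrangement. Almost every line parallel to $e_i$ meets at most $m^{n-1}+1$ cells. By (9), the integral of $\|e_i'A_{D(c)}^{-1}\|_1$ over its intersection with $\mathcal C\cap\mathbb B$ is at most $2H(m^{n-1}+1)$. Fubini's theorem proves the first claim.

For the second claim take $D(c)=T(x_c(\bar b))$. The objectives that select a given vertex form a convex cone, so a line is now divided into at most $|\mathcal E(\bar b)|$ segments. At a nondegenerate vertex $x$, the calmness modulus of $\mathcal F$ equals $d(0,\operatorname{conv}\{a_t:t\in T(x)\})^{-1}$ by [1, formula (13)], and it is at most $\operatorname{Lipusc}\mathcal F(\bar b)$. Thus $H$ can be replaced with $\operatorname{Lipusc}\mathcal F(\bar b)$ in (9). ■

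To treat $\kappa_2$, and $\kappa_1$ at degenerate parameters, we count the scales at which a single edge can cause instability. For the rest of this section *all rows are unit vectors*.

**Lemma 3.3.** *The number of distinct pairs $(\bar x,a_t)$ with $\bar x\in\mathcal E(\bar b)$ and $t\in T(\bar x)$ is $\lesssim m^{\lfloor n/2\rfloor}$.*

**Proof.** Among equal rows keep only one with the smallest $\bar b_t$. Then $a_s'a_t<1$ for $s\ne t$. Choose $d\in\mathbb R^m$ so close to $(1,\dots,1)'$ that $d_t\,a_s'a_t<d_s$ for $s\ne t$, and such that no $n+1$ of the hyperplanes $a_t'u=d_t$ have a common point.

The polyhedron $Q(\bar x):=\{u:a_t'u\le d_t,\ t\in T(\bar x)\}$ is pointed. Each of its constraints $t$ is active at the feasible point $d_ta_t$, hence at some vertex. Each vertex has exactly $n$ active constraints, so $|T(\bar x)|\le n\,|\operatorname{extr}Q(\bar x)|$.

For small $\mu>0$, the points $\bar x+\mu u$ with $\bar x\in\mathcal E(\bar b)$ and $u\in\operatorname{extr}Q(\bar x)$ are distinct vertices of $\mathcal F(\bar b+\mu d)$. Apply (2). ■

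Let $\kappa$ stand for either $\kappa_1$ or $\kappa_2$, and put $N:=m^{n^2+2n}$. We call a generic $c\in\mathcal C\cap\mathbb B$ with $\kappa(c)>0$ *exceptional* if one of the following holds:

- (a) $|c'r|\le1/(N\kappa(c))$ for some $r\in\mathcal R$;
- (b) there are $r,\tilde r\in\mathcal R$ with $\tilde r\ne\pm r$, $|c'r|\le4H/\kappa(c)$ and $|c'\nu|\le1/N$, where $\nu$ is a unit vector of $\operatorname{span}\{r,\tilde r\}$ orthogonal to $r$.

**Lemma 3.4.** *The exceptional objectives contribute $\lesssim H$ to $\mathbb E\kappa$. Moreover, let $c\in\mathcal C\cap\mathbb B$ be generic and not exceptional, with $\kappa(c)>20HN$. Let $\bar x=x_c(\bar b)$, and let $r\in R(\bar x)$ attain $\rho(c)$. Then $\rho(c)\le4H/\kappa(c)$, and there is $t\in T$ such that*

$$\frac1{HN}\le\kappa(c)\,|a_t'r|\le24HN. \tag{10}$$

*If $\kappa=\kappa_1$, this index can be chosen in $T(\bar x)$.*

**Proof.** Fix one of the at most $m^{n^2}$ positive values $k$ that $\kappa$ takes at generic points. By (6), the exceptional objectives with $\kappa(c)=k$ have probability $\lesssim(m^{n-1}+Hm^{2n-2})/(Nk)$. Multiplying by $k$ and summing proves the first claim.

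Now let $c$ be as in the second claim, and put $k:=\kappa(c)$. Lemma 3.1 gives $\rho(c)\le2H/(k-H)\le4H/k$. Choose $b$ such that the vector $u$ of that lemma satisfies $\|u\|>k/2$. If $\kappa=\kappa_1$, choose $b$ so close to $\bar b$ that $T_b(x_c(b))\subset T(\bar x)$.

We first show that $u$ is almost parallel to $r$. Write any other $\tilde r\in R(\bar x)$ as $\tilde r=(\cos\theta)r+(\sin\theta)\nu$, with $\nu$ as in (b). Since (b) fails,

$$\frac{|\sin\theta|}{N}\le|\sin\theta|\,|c'\nu|\le c'\tilde r+c'r\le2c'\tilde r .$$

By (8), the component of $u-z$ orthogonal to $r$ therefore has norm at most $4HN$. Hence

$$u=\alpha r+\tilde z,\qquad\|\tilde z\|\le5HN,\qquad|\alpha|\ge k/2-5HN\ge k/4 .$$

Next choose $D\in\mathcal B(c)$, contained in $T_b(x_c(b))$ if $\alpha>0$ and in $T(\bar x)$ if $\alpha<0$. Its multipliers satisfy $\rho(c)=\sum_{t\in D}\lambda_t(-a_t'r)$ and $\|\lambda\|_1\le H$. Since (a) fails, some $t\in D$ satisfies

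$$-a_t'r\ge\rho(c)/H\ge1/(HNk).$$

For either sign of $\alpha$, the corresponding inequality in (7) gives $|\alpha|(-a_t'r)\le1+\|\tilde z\|\le6HN$. This proves (10). ■

**Proposition 3.3.** *If all rows are unit vectors, then*

$$\mathbb E\kappa_1\lesssim Hm^{\lfloor n/2\rfloor}\log(mH),\qquad\mathbb E\kappa_2\lesssim Hm^{\lfloor n/2\rfloor+1}\log(mH).$$

**Proof.** Integrating the first bound of Proposition 3.1 shows that the objectives with $\kappa(c)\le20HN$ contribute $\lesssim H|\mathcal E(\bar b)|\log N$ to $\mathbb E\kappa$. The exceptional ones contribute $\lesssim H$.

Group the remaining objectives according to the triple $(\bar x,r,a_t)$ supplied by Lemma 3.4. For a fixed triple, (10) confines $\kappa(c)$ to $\lesssim\log(HN)$ intervals $[2^p,2^{p+1}[$ with $p\in\mathbb Z$. On such an interval we have $\rho(c)\le4H2^{-p}$, so by Lemma 3.2 its contribution to $\mathbb E\kappa$ is at most $8H\varphi(\bar x,r)$.

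Summing over $p$ and $r$, each pair $(\bar x,a_t)$ contributes $\lesssim H\log(mH)$. For $\kappa_1$ the number of pairs is bounded by Lemma 3.3. For $\kappa_2$ it is at most $m|\mathcal E(\bar b)|$, and (2) applies. ■

## 4. Sharp orders via a zigzag lifting

Lower bounds will be certified as follows. A *witness* for the system $Ax\le\bar b$ is a quadruple $(E,\bar x,x,b)$, where $E\subset\mathbb R^n$ is measurable and $b\ne\bar b$, such that

$$\mathcal F^{op}(c,\bar b)=\{\bar x\}\quad\text{and}\quad x\in\mathcal F^{op}(c,b)\qquad\text{for all }c\in E.$$

Its *volume* is $\operatorname{vol}E$ and its *gain* is $\gamma:=|x_1-\bar x_1|/\|b-\bar b\|_\infty$. Clearly $\kappa_2\ge\gamma$ on $E$. The witness is *local* if $\bar x+\mu(x-\bar x)\in\mathcal F^{op}(c,\bar b+\mu(b-\bar b))$ for all $\mu\in[0,1]$ and $c\in E$. In that case $\kappa_1\ge\gamma$ on $E$.

The next lemma multiplies all gains by $M$ without losing any volume.

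**Lemma 4.1.** *Let $Ax\le\bar b$ have a finite family of witnesses with pairwise disjoint sets $E$, and let $M\in\mathbb N$. Introduce two variables $\xi,\eta$, placed before $x$, and add the constraints*

$$\ell_j(\xi,\eta,x):=\frac jM\,\xi-\eta+\chi_jx_1\le Lj^2,\qquad j=0,\dots,M, \tag{11}$$

*where $\chi_j\in\{0,1\}$ is the parity of $j$. If $L$ is large enough, each witness of volume $v$ and gain $\gamma$ gives rise to $M$ witnesses of the new system, each of volume $v/M$ and gain $M\gamma$. All the new sets are pairwise disjoint, and local witnesses give rise to local ones.*

**Proof.** Take $L$ larger than $|\bar x_1|$ and $|x_1|$ for all the witnesses. Let $s_j:=Lj^2-\ell_j$ be the slacks. For $0\le j<M$, let $X_j(x)=(\xi,\eta,x)$ be the point with $s_j=s_{j+1}=0$. It depends affinely on $x$, and

$$\xi=M\big(L(2j+1)-(-1)^jx_1\big). \tag{12}$$

The second differences of the sequence $(s_i)$ equal $2L\pm2x_1$, so they are positive when $|x_1|<L$. In that case all the other constraints in (11) hold strictly at $X_j(x)$.

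Given a witness $(E,\bar x,x,b)$, let $\widehat E_j$ be the set of objectives $\hat c$ of the form

$$(\xi,\eta,y)\mapsto c'y-\alpha\,\ell_j(\xi,\eta,y)-\beta\,\ell_{j+1}(\xi,\eta,y),\qquad c\in E,\quad0<\alpha,\beta<1 .$$

Up to an additive constant, this function is $c'y+\alpha s_j+\beta s_{j+1}$. Keep the RHS of (11) fixed. If $y$ is optimal in the old problem and $|y_1|<L$, then $X_j(y)$ is optimal in the new one, and it is the unique solution if $y$ is. Hence $\widehat E_j$, $X_j(\bar x)$, $X_j(x)$ and the extended $b$ form a witness, which is local if the old one is. Its gain is $M\gamma$ by (12).

The linear map $(\alpha,\beta,c)\mapsto\hat c$ is block triangular with determinant $\pm1/M$, which gives the volume. Finally, $-M\hat c_\xi/\hat c_\eta\in\,]j,j+1[$. So $\hat c$ determines $j$, and then $\alpha$, $\beta$ and $c$. This proves disjointness. ■

**Proposition 4.1.** *Let $m\ge4n$, $M:=\lfloor m/(2n)\rfloor$ and $\varepsilon\in\,]0,1]$. Each of the following statements holds for some system with $m$ unit rows, rank $n$ and $H\lesssim1$:*

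1. *$\bar b$ is nondegenerate and $\mathbb P(\kappa_1\ge M^{\lfloor n/2\rfloor}/\varepsilon)\gtrsim\varepsilon$;*
2. *$\mathbb E\kappa_2\gtrsim M^{(n+1)/2}$, provided that $n$ is odd;*
3. *$\mathbb P(\kappa_3\ge M^{n-1}/\varepsilon)\gtrsim\varepsilon$.*

**Proof.** We begin with some reductions. The systems below have at most $2nM\le m$ rows, and the missing ones are supplied by repeating a row with a large RHS. The rows satisfy $1\le\|a_t\|\lesssim1$, and $a_t'h\ge1$ for a vector $h$ with $\|h\|\lesssim1$ and first coordinate zero. Lemma 4.1 preserves these properties, with $h$ replaced by $(0,-1,h)$. Dividing each constraint by $\|a_t\|$ does not decrease any $\kappa_i$, and afterwards $H\lesssim1$ by (4).

All the sets of objectives used below lie in a ball of radius $\lesssim1$ about the origin. Since the $\kappa_i$ depend only on the direction of $c$, lower bounds on volumes yield the same lower bounds on probabilities, up to constants. Put $k:=\lfloor n/2\rfloor$.

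*Statement 1.* Example 1.1 provides local witnesses of gain $M/\varepsilon$ and total volume $\varepsilon$, with $h=(0,-1)'$. If $n$ is odd, add a variable $x_3$, the constraint $-x_3\le0$ and a cost coefficient $c_3\in\,]0,1[$, and take $h=(0,-1,-1)'$. After $k-1$ applications of Lemma 4.1 we have local witnesses in $\mathbb R^n$ of gain $M^k/\varepsilon$ and total volume $\varepsilon$.

At each nominal point of these witnesses exactly $n$ constraints are active. They form a basis $D$, and $\kappa_1=\|A_D^{-1}\|$ almost everywhere on the corresponding set $E$. This persists under small changes of $\bar b$, and a small generic change makes $\bar b$ nondegenerate.

*Statement 2.* In $\mathbb R^3$ take the following rows, for which $h=(0,0,-1)'$:

$$\begin{aligned}
o&=(0,0,-1)' &&\text{with RHS }0,\\
p_i&=(i/M,\,1,\,-1)' &&\text{with RHS }2^i,\quad 0\le i\le M,\\
q_j&=(-2^{-j}/M,\,0,\,-1)' &&\text{with RHS }0,\quad 1\le j\le M.
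\end{aligned}$$

For $1\le i\le M$, the point $v^i:=(M2^{i-1},\,2^i-i2^{i-1},\,0)'$ is feasible, by convexity of $i\mapsto2^i$. The rows $o$, $p_{i-1}$ and $p_i$ are active there.

Fix $1\le i<M$ and $1\le j\le M$. Obtain $b$ from $\bar b$ by lowering the RHS of $q_j$ to $q_j'v^{i+1}=-2^{i-j}$, and put

$$E_{ij}:=\{-(\alpha o+\beta p_i+\zeta q_j):\ 0<\alpha<1,\ \tfrac12<\beta,\zeta<1\}.$$

The point $v^{i+1}$ is feasible for $b$, with $o$, $p_i$ and $q_j$ active. Hence it is optimal at $(c,b)$ for all $c\in E_{ij}$. On the other hand, $q_j=o-2^{-j}(p_i-p_{i-1})$, so for these objectives

$$-c=(\alpha+\zeta)\,o+(\beta-\zeta2^{-j})\,p_i+\zeta2^{-j}p_{i-1}.$$

All three coefficients are positive, so $v^i$ is the unique solution at $(c,\bar b)$. Thus $c$ determines $i$, and the last coefficient then determines $j$. The sets $E_{ij}$ are therefore disjoint.

The witness $(E_{ij},v^i,v^{i+1},b)$ has gain $M2^{j-1}$ and volume $\frac14|\det(o,p_i,q_j)|=2^{-j-2}/M$. The sum of the products of gain and volume is $M(M-1)/8$. Each application of Lemma 4.1 multiplies this sum by $M$. After $k-1$ applications we are in dimension $2k+1=n$, and $\mathbb E\kappa_2\gtrsim M^{k+1}$ because $M\ge2$.

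*Statement 3.* For $n=2$ this follows from Statement 1. Let $d:=n-1\ge2$, and number the coordinates $0,\dots,d$. Take any feasible $\bar b$ and the rows

$$\begin{aligned}
a_{l,j}&=e_l+\varepsilon\,\frac jM\,e_0, &&1\le l\le d,\quad0\le j<M,\\
\tilde a_s&=e_1+\dots+e_d+\varepsilon\Big(\frac sM+M^{-d}\Big)e_0, &&0\le s\le d(M-1),
\end{aligned}$$

for which $h=e_1+\dots+e_d$. For $J=(j_1,\dots,j_d)\in\{0,\dots,M-1\}^d$ and $s=j_1+\dots+j_d$ we have

$$\tilde a_s-\sum_la_{l,j_l}=\varepsilon M^{-d}e_0 .$$

These $n$ rows thus form a basis whose inverse has norm at least $M^d/\varepsilon$. Their conical hull contains the set

$$U_J:=\big\{\big(\varepsilon(p'J/M+\zeta M^{-d}),\,p\big):\ p\in\,]1,2[^d,\ 0<\zeta<1\big\},$$

of volume $\varepsilon M^{-d}$. By (5), $\kappa_3\ge M^d/\varepsilon$ almost everywhere on $-\bigcup_JU_J$.

We estimate the volume of this union by the standard second moment method. For $\tilde J\ne J$, the fibres of $U_J$ and $U_{\tilde J}$ over $p$ can meet only if $|p'(J-\tilde J)|<M^{1-d}$. Hence

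$$\operatorname{vol}(U_J\cap U_{\tilde J})\le\varepsilon M^{-d}\,\frac{2M^{1-d}}{\|J-\tilde J\|_\infty}.$$

Since $d\ge2$,

$$\sum_{\tilde J\ne J}\|J-\tilde J\|_\infty^{-1}\lesssim\sum_{i=1}^{M}i^{d-2}\le M^{d-1}.$$

The sum $f$ of the indicator functions of the sets $U_J$ therefore satisfies $\int f=\varepsilon$ and $\int f^2\lesssim\varepsilon$. The Cauchy–Schwarz inequality gives $\operatorname{vol}\bigcup_JU_J\ge(\int f)^2/\int f^2\gtrsim\varepsilon$. ■

We can now state the main results.

**Theorem 4.1.** *Let $n\ge2$, $m\ge4n$ and $\tau\ge1$. Put $\omega_1=\omega_2=\lfloor n/2\rfloor$ and $\omega_3=n-1$. Then, for $i=1,2,3$,*

$$\sup_{A,\bar b}\ \mathbb P\big(\kappa_i(c)\ge\tau\operatorname{Hof}\mathcal F\big)\asymp\min\Big\{1,\frac{m^{\omega_i}}{\tau}\Big\},$$

*where the supremum runs over all $m\times n$ matrices of rank $n$ and all $\bar b\in\operatorname{dom}\mathcal F$. The lower bounds are attained, up to constants, with unit rows and $\operatorname{Hof}\mathcal F\lesssim1$.*

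**Proof.** The upper bounds are trivial for $\tau\le2$. For $\tau>2$ they follow from Proposition 3.1, (2) and $\kappa_1\le\kappa_2$.

For the lower bounds, let $H_n$, depending only on $n$, bound $H$ for the systems of Proposition 4.1. Apply Statement 1 (for $i=1,2$) or Statement 3 (for $i=3$) with $\varepsilon=\min\{1,M^{\omega_i}/(H_n\tau)\}$. Then $M^{\omega_i}/\varepsilon\ge\tau H$ and $\varepsilon\gtrsim\min\{1,m^{\omega_i}/\tau\}$. ■

**Theorem 4.2.** *Let $A$ be an $m\times n$ matrix of rank $n\ge2$, let $\bar b\in\operatorname{dom}\mathcal F$, and put $H=\operatorname{Hof}\mathcal F$.*

1. *We always have $\mathbb E\operatorname{Hof}\mathcal F^{op}_c\lesssim Hm^{n-1}$.*
2. *If $\bar b$ is nondegenerate, then*
$$\mathbb E\operatorname{Lipusc}\mathcal F^{op}(c,\bar b)\lesssim m^{\lfloor n/2\rfloor}\operatorname{Lipusc}\mathcal F(\bar b).$$
3. *If the rows are unit vectors, then*
$$\begin{aligned}\mathbb E\operatorname{Lipusc}\mathcal F^{op}(c,\bar b)&\lesssim Hm^{\lfloor n/2\rfloor}\log(mH),\\ \mathbb E\operatorname{Hof}\mathcal F^{op}_c(\bar b)&\lesssim Hm^{\lfloor n/2\rfloor+1}\log(mH).\end{aligned}$$

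*For every $m\ge4n$, the bounds in 1 and 2 are attained up to constants by systems with unit rows and $H\lesssim1$. Such systems also attain the first bound in 3 and, when $n$ is odd, the second one, up to the logarithmic factor.*

**Proof.** The upper bounds are Propositions 3.2 and 3.3, combined with (2). The lower bounds follow from Proposition 4.1 with $\varepsilon=1$ and from $\operatorname{Lipusc}\mathcal F(\bar b)\le H$. ■

**Remark 4.1.** When $n$ varies, the loss can be exponential in a system with only linearly many constraints. Carry out the construction of Statement 1 with $n=2k$, $M=308$ and $\varepsilon=1$. It has $309k$ rows and, after normalization, $H\le\sqrt{3k}$. The witness sets have total volume $1$ and lie in $[-3,3]^n$. This cube is contained in a ball of volume at most $(18\pi e)^k<154^k$. Hence $\mathbb E\kappa_1\ge2^k$.

## 5. Conclusions and perspectives

For a fixed number of variables, the loss of stability in passing from feasible to optimal solutions has a tail bound that does not involve the coefficients of the problem. Its order is that of the maximum number of vertices for the two semi-local moduli, and that of the maximum number of hyperplanes spanned by rows for the global constant. For odd $n\ge5$, the worst-case means of the three measures have three different exponents.

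### 5.1. On the role of nondegeneracy

Part 2 of Theorem 4.2 compares the two moduli in [1, Remark 1.1] directly. At degenerate parameters, $\operatorname{Lipusc}\mathcal F(\bar b)$ can no longer take the place of $H$.

**Example 5.1.** For $0<\varepsilon\le1$ consider

$$x_1+\varepsilon x_2\le b_1,\qquad-x_1+\varepsilon x_2\le b_2,\qquad x_2\le b_3,$$

with $\bar b=0$. Let $x$ violate each constraint by at most $\delta$. If $x_2\le0$, changing $x_1$ by at most $\delta$ restores feasibility. If $x_2>0$, then $\|x\|\le\sqrt2\,\delta$. Hence $\operatorname{Lipusc}\mathcal F(\bar b)\le\sqrt2$.

For every $c$ with $c_2<-|c_1|$, the nominal solution is the origin, while the solution for $b=(-\delta,-\delta,0)'$ is $(0,-\delta/\varepsilon)'$. Thus $\kappa_1\ge1/\varepsilon$ with probability at least $1/4$.

### 5.2. Remaining gaps

The tail estimates are of exact order in every dimension, but two questions about the means are not settled here. First, for even $n\ge4$, unit rows and $H\lesssim1$, our results only place the worst-case mean of the Hoffman modulus between the orders $m^{n/2}$ and $m^{n/2+1}\log m$. For $n=2$ its order is $m$, by parts 1 and 2 of Theorem 4.2. Second, we do not know whether the logarithms and the normalization of the rows in part 3 of that theorem can be removed.
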